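\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp smoothness thresholds for equidistributed knots\\ in Free Knot Splines and ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider univariate $L_2$ approximation by a linear free knot spline, or equivalently a shallow ReLU network, whose $N$ cells exactly equidistribute a monitor function and whose weights are then fitted with the knots frozen. We find the exact worst-case order of this method on H\"older and Sobolev classes. The standard monitor $|u''|^{2/5}$ is asymptotically optimal for every non-affine target in $C^7$, whatever the zeros of $u''$. The exponent $7$ is sharp. There is a strictly convex target, in $C^s$ for all $s<7$, on which this monitor misses the order $N^{-2}$ of a uniform mesh, and on which no monitor independent of $N$ is asymptotically optimal. A fixed regularisation gives the order $N^{-2}$ on $W^{2,p}$ if and only if $p\ge 8/5$, and no tuning of the regulariser lowers this threshold. For singular targets we find the exact worst-case cost of using one monitor for all $N$, which is slightly more than a factor $\log N$ in the number of knots. This cost is already incurred by $x\sin(1/x)$. We then extend the convergence orders to splines of higher degree and to all $L_q$ norms.
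\end{abstract}

\section{Introduction}

\subsection{Overview}

A shallow neural network (NN) with one input and ReLU activation is a linear free knot spline (FKS). Appella, Arridge, Budd, Deveney and Kreusser \cite{AABDK} use this fact to train such networks in two levels. The first level places the knots so that the \emph{monitor function} $|u''|^{2/5}$ of the target $u$, or a regularised version of it, has the same integral over every cell. The second level fits the weights. In their experiments this procedure comes close to the accuracy of the best FKS. A leading-order calculation \cite[Section 5.2]{AABDK} predicts an $L_2$ error of order $N^{-2}$ with $N$ cells, provided that
\[
A=\int_0^1|u''|^{2/5}\,dx
\]
is finite. In this paper we determine the H\"older and Sobolev classes on which this prediction is correct, and how much can be gained by changing the monitor.

\subsubsection{Classical approximation theory}

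Let $E_N(u)$ be the $L_2$ error of the best linear FKS with $N$ cells. A uniform mesh gives the order $N^{-2}$ when $u''\in L_2$, whereas free knots give it when $u''\in L_1$; see \cite{BS67,DeVore}. The role of $A$ was found by Burchard \cite{Burchard}, Dodson \cite{Dodson} and McClure \cite{McClure}. Burchard and Hale \cite{BH} obtained asymptotics for piecewise polynomials on optimal meshes under weak smoothness assumptions. For continuous splines, Barrow and Smith \cite{BarrowSmith} proved that
\begin{equation}\label{eq:classical}
\lim_{N\to\infty}N^4E_N(u)^2=\frac{A^5}{720}\qquad\text{for } u\in C^2[0,1].
\end{equation}
In these results the knots are chosen afresh for each $N$.

\subsubsection{Equidistribution}

De Boor \cite{deBoor} turned this theory into the practical rule of equidistributing a power of a derivative of $u$. The rule now underlies moving mesh methods \cite{HR}. Its usual justifications need an extra ingredient. Examples are monotonicity of the derivative \cite{deBoor,Dodson}, a continuously differentiable mesh map \cite{BarrowSmith}, or regularisation together with $u\in H^2$ \cite[Chapter 2]{HR}. For piecewise constants in $L_2$, the corresponding rule goes back to Sacks and Ylvisaker \cite{SY}.

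Recent work treats equidistribution in the continuum limit of shallow networks \cite{Welper}, and the accuracy and conditioning of networks with prescribed neurons \cite{LMX}. To our knowledge, the smoothness that de Boor's rule itself requires has not been determined.

To see why there is a threshold, suppose that $u''$ has an isolated bump of width $w$ and height $w^\alpha$ inside a long flat region. Such a bump is allowed when $u''$ has $\alpha$ bounded derivatives. Its monitor integral is about $w^{1+2\alpha/5}$, and if this is below $1/N$ the bump need not receive a knot. It nevertheless changes the slope of $u$ by about
\[
w^{1+\alpha}\approx N^{-(5+5\alpha)/(5+2\alpha)},
\]
which exceeds $N^{-2}$ exactly when $\alpha<5$. The insensitivity of $\int|u''|^p$ to narrow bumps for $p<1$ is a classical phenomenon; see Peetre \cite{Peetre}. We will show that such bumps are the worst case, so that the threshold is $\alpha+2=7$ derivatives of $u$.

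\subsection{Contributions}

We study the idealised two-level method, in which the monitor is equidistributed exactly, the knots are frozen, and the weights are optimal. Our lower bounds therefore hold for any optimiser or preconditioner of the weights. They do not cover a second level that moves the knots without restriction.

\medskip\noindent
First, we obtain matching upper and lower bounds for the worst-case error (Theorem \ref{thm:worst}). Without regularisation, the order $N^{-2}$ holds on the H\"older class of order $s>2$ exactly when $s\ge7$. With a fixed regularisation it holds on $W^{2,p}$ exactly when $p\ge8/5$. Below either threshold, a single strictly convex target attains the worst-case error for all large $N$, up to logarithms (Theorem \ref{thm:fixed}).

\medskip\noindent
Second, we consider the optimal constant in \eqref{eq:classical}. The monitor $|u''|^{2/5}$ attains it for every non-affine $u\in C^{6,1}$ (Theorem \ref{thm:seven}). For one target lying in every $C^s$ with $s<7$, no monitor independent of $N$ attains it (Theorem \ref{thm:nomap}). If the monitor is a prescribed non-decreasing function of $|u''|$ that may change with $N$, then attaining the constant for one cubic forces a loss of order on some $C^2$ target (Theorem \ref{thm:rule}).

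\medskip\noindent
Third, we consider singular targets. For convex targets, a reverse H\"older inequality characterises when the predicted bound holds on all subintervals and for all $N$ (Theorem \ref{thm:RH}). For general continuous targets we allow any monitor independent of $N$. A factor $\lambda(N)$ of extra knots, with $\lambda$ non-decreasing, always suffices to match the free knot error up to a constant if and only if $\sum_j1/\lambda(2^j)<\infty$ (Theorem \ref{thm:log}).

\subsection{Outline}

Section \ref{sec:def} contains the definitions and local estimates. Section \ref{sec:order} treats the order of convergence, Section \ref{sec:constant} the optimal constant, and Section \ref{sec:singular} singular targets. Higher degrees and other norms are considered in Section \ref{sec:general}, and Section \ref{sec:concl} concludes. Appendix \ref{app} proves a classical lemma in the form that we need.

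\section{ReLU NN, free knot splines and equidistributed knots}\label{sec:def}

\subsection{Splines and monitor functions}

A \emph{mesh} $\kk$ with $N$ cells is a sequence $0=k_0\le k_1\le\dots\le k_N=1$. Let $S(\kk)$ be the space of continuous functions that are linear on each cell. These are the shallow ReLU NNs $b+\sum_{i=0}^{N-1}c_i(x-k_i)_+$. For $u\in C[0,1]$ we put
\[
e(u,\kk)=\min_{y\in S(\kk)}\|u-y\|_{L_2(0,1)},\qquad E_N(u)=\inf_{\kk}e(u,\kk).
\]
We write $\Pi u\in S(\kk)$ for the interpolant, $f=u''$ for the second derivative, and $\|\cdot\|_I$ for the norm of $L_2(I)$.

\begin{definition}[Equidistribution]
A \emph{monitor} is an integrable function $m\ge0$ with $\int_0^1m>0$. A mesh \emph{equidistributes} $m$ if $\int_Im=N^{-1}\int_0^1m$ for every cell $I$.
\end{definition}

The monitors of \cite[Sections 5 and 8.3]{AABDK} are
\begin{equation}\label{eq:monitor}
m_\delta=(\delta^5+f^2)^{1/5},\qquad\text{so that}\qquad \max(\delta,|f|^{2/5})\le m_\delta\le\delta+|f|^{2/5},
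\end{equation}
where $\delta\ge0$ is the regulariser. If a monitor vanishes on an interval, the equidistributed mesh may not be unique. Our results then hold for every choice.

\begin{definition}[Mesh map]
A \emph{mesh map} is a non-decreasing function $X\colon[0,1]\to[0,1]$ with $X(0)=0$ and $X(1)=1$. It generates the meshes $X_N=(X(i/N))_{i=0}^N$.
\end{definition}

Every positive monitor gives a mesh map, namely the inverse of its normalised primitive. Let $\mu_X$ be the image of Lebesgue measure under $X$. For an interval $J$, the set $X^{-1}(J)$ is an interval of length $\mu_X(J)$. Hence
\begin{equation}\label{eq:count}
\#\{i: X(i/N)\in J\}\le N\mu_X(J)+1.
\end{equation}

For $\alpha>0$ and $\nu=\lceil\alpha\rceil-1$, let $\Lambda^\alpha$ consist of the functions in $C^\nu[0,1]$ whose $\nu$th derivative is H\"older continuous with exponent $\alpha-\nu$. The norm is the largest of this H\"older constant and the maximum norms of the derivatives of orders $0,\dots,\nu$. Thus $f\in\Lambda^5$ means $u\in C^{6,1}$, which holds if $u\in C^7$.

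Positive constants $c,C$ may depend on the function class or on a fixed target, but not on $N$ or $\delta$ unless stated. The symbol $\asymp$ denotes two-sided bounds with such constants.

\subsection{Local estimates}

\begin{lemma}\label{lem:cell}
Let $I=[a,b]$ have length $h$ and middle half $\frac12I$, and let $f\in L_1(I)$. The linear interpolant at $a$ and $b$ satisfies
\begin{equation}\label{eq:up}
\|u-\Pi u\|_I^2\le h\Big(\int_I\dist(t,\partial I)\,|f(t)|\,dt\Big)^2\le h^3\Big(\int_I|f|\Big)^2.
\end{equation}
If $f$ has one sign on $I$, then every linear function $\ell$ satisfies
\begin{equation}\label{eq:low}
\|u-\ell\|_I^2\ge c\,h^3\Big(\int_{\frac12I}|f|\Big)^2\qquad\text{and}\qquad\|u-\ell\|_I^2\ge\frac{h^5}{720}\inf_If^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $(u-\Pi u)(x)=-\int_IG(x,t)f(t)\,dt$, where the Green's function satisfies $0\le G(x,t)\le\dist(t,\partial I)$. This gives \eqref{eq:up}.

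Next let $\phi=(x-a)^2(b-x)^2$. Two integrations by parts give $\int_I(u-\ell)\phi''=\int_If\phi$. Moreover $\|\phi''\|_I^2=4h^5/5$, $\int_I\phi=h^5/30$, and $\phi\ge(3/16)^2h^4$ on $\frac12I$. The Cauchy--Schwarz inequality now gives \eqref{eq:low}.
\end{proof}

For later comparison, equidistributing $\|f\|_{L_1}+|f|$ and applying \eqref{eq:up} gives the classical bound
\begin{equation}\label{eq:W21}
E_N(u)\le\sqrt{32}\,\|f\|_{L_1}N^{-2}.
\end{equation}

Our examples use one building block. Fix an even function $\beta\in C_c^\infty(-1,1)$ with $0\le\beta\le1$ and $\beta\not\equiv0$. A \emph{block} is an interval, with centre $z$ and length $H$, say. A \emph{bump} in this block, of height $a$ and width $w\le H/4$, is the function $b(x)=a\beta((x-z)/w)$. It satisfies
\[
\int b\asymp aw,\qquad\int b^{2/5}\le2a^{2/5}w.
\]
A finite or infinite sum of bumps in non-overlapping blocks has $\Lambda^\alpha$ norm at most $C\sup aw^{-\alpha}$. Indeed, each bump obeys this bound, and at most two bumps enter any H\"older quotient.

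\begin{lemma}[Hidden bump]\label{lem:hidden}
Let $D$ be the union of two adjacent blocks of length $H$, each with a bump of height $a$ and width $w$. Suppose that on $D$ the function $f$ is at least the sum of these bumps. If $\kk$ equidistributes $m$ and $\int_Dm<N^{-1}\int_0^1m$, then
\[
\|u-y\|_D^2\ge cH^3(aw)^2\qquad\text{for all }y\in S(\kk).
\]
\end{lemma}

\begin{proof}
The interval $D$ cannot contain a whole cell, so it contains at most one knot. Hence $y$ is linear on one of the two blocks, and \eqref{eq:low} applies there.
\end{proof}

\section{The order of convergence with equidistributed knots}\label{sec:order}

\subsection{Worst-case errors}

For a normed space $\mathcal F$, let $W_N(\mathcal F,\delta)$ be the supremum of $e(u,\kk)$ over all $u$ with $\|u''\|_{\mathcal F}\le1$ and all meshes with $N$ cells that equidistribute $m_\delta$. Put
\[
\gamma_1(\alpha)=\frac{5+5\alpha}{5+2\alpha},\qquad\gamma_2(p)=\frac52-\frac3{5p-2}.
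\]
Both functions are increasing, and $\gamma_1(5)=\gamma_2(8/5)=2$.

\begin{theorem}\label{thm:worst}
\emph{(a)} For $\alpha>0$ and $0\le\delta\le1$,
\begin{equation}\label{eq:holder}
W_N(\Lambda^\alpha,\delta)\asymp N^{-2}\Big(1+\frac{N^{-3\alpha/(5+2\alpha)}}{\delta+N^{-1}}\Big).
\end{equation}
In particular $W_N(\Lambda^\alpha,0)\asymp N^{-\min(2,\gamma_1(\alpha))}$.

\emph{(b)} For $1\le p<\infty$ and $0<\delta\le1$,
\[
cN^{-\min(2,\gamma_2(p))}\le W_N(L_p,\delta)\le C\delta^{-3/2}N^{-\min(2,\gamma_2(p))}.
\]
The lower bound holds for all $\delta\ge0$.
\end{theorem}

By \eqref{eq:W21}, free knots achieve the order $N^{-2}$ on all of these classes. To prove the theorem we first bound the curvature that a single cell can contain. The critical width is
\[
w_N=N^{-5/(5+2\alpha)},\qquad\text{for which}\quad Nw_N^{1+2\alpha/5}=1\quad\text{and}\quad(Nw_N)^{-3/2}=N^{-3\alpha/(5+2\alpha)}.
\]

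\begin{lemma}\label{lem:mass}
Let $\|f\|_{\Lambda^\alpha}\le1$, and let $I$ be an interval of length $h$ with $\int_I|f|^{2/5}\le2/N$. Then
\[
\Big(\int_I|f|\Big)^2\le CN^{-5}\min(h,w_N)^{-3}.
\]
\end{lemma}

\begin{proof}
Let $w=\min(h,w_N)$. Choose an interval $J\subset I$ of length $w$ containing a point where $|f|$ attains its maximum over $I$. A Taylor polynomial $P$ of degree $\nu$ satisfies $|f-P|\le Cw^\alpha$ on $J$. By scaling and compactness, polynomials of degree at most $\nu$ satisfy $\max_J|P|^{2/5}\le Cw^{-1}\int_J|P|^{2/5}$. Since $t\mapsto t^{2/5}$ is subadditive and $w\le w_N$,
\[
\max_I|f|^{2/5}\le\frac C{Nw}+Cw^{2\alpha/5}\le\frac{C}{Nw}.
\]
The claim follows from $\int_I|f|\le(2/N)\max_I|f|^{3/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
\emph{Upper bounds.} In both cases $\int_0^1m_\delta\le2$. By \eqref{eq:monitor}, each cell $I$ has $\int_I|f|^{2/5}\le2/N$ and length $h\le\min(1,2/(N\delta))\le3/(N\delta+1)$. In case (a), estimate \eqref{eq:up}, Lemma \ref{lem:mass} and $\sum_Ih=1$ give
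\[
e(u,\kk)^2\le CN^{-5}\sum_I\Big(1+\frac{h^3}{w_N^3}\Big)\le CN^{-4}\Big(1+\frac{(Nw_N)^{-3}}{(\delta+N^{-1})^2}\Big).
\]

In case (b) it suffices to treat $p\le8/5$. Put $\theta=(p-1)/(p-2/5)$, so that $\theta\le1/2$ and $\gamma_2(p)=3/2+\theta$. H\"older's inequality gives $\int_I|f|\le(2/N)^\theta(\int_I|f|^p)^{1-\theta}$. Since $2(1-\theta)\ge1$,
\[
e(u,\kk)^2\le C(N\delta)^{-3}N^{-2\theta}\sum_I\Big(\int_I|f|^p\Big)^{2(1-\theta)}\le C\delta^{-3}N^{-3-2\theta}.
\]

\emph{Lower bounds.} By \eqref{eq:low} and convexity of $h\mapsto h^5$, the target $x^2/2$ has error at least $N^{-2}/\sqrt{720}$ on every mesh. For the remaining terms, fix a bump $f_0$ in the block $[1/2,1]$ with norm at most $1/2$, and put $A_0=\int f_0^{2/5}$. We take $f$ to be $f_0$ plus bumps in $[0,1/2]$. Then
\begin{equation}\label{eq:sigma}
\sigma:=N^{-1}\int_0^1m_\delta\ge\max(\delta,A_0)/N.
\end{equation}
Below, $c_0$ is a constant so small that $f$ has norm at most $1$ and $4c_0^{2/5}\le A_0/4$.

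For (a), split $[0,1/2]$ into $n=\lceil2(N\delta+1)/A_0\rceil$ pairs of equal blocks. If $w_N>1/(16n)$, then $(\delta+N^{-1})^{-1}\le CNw_N$. The fraction in \eqref{eq:holder} is then at most $C(Nw_N)^{-1/2}\le C$, and the quadratic target suffices.

Otherwise, put a bump of width $w_N$ and height $c_0w_N^\alpha$ in each block. The integral of $m_\delta$ over each pair is at most $\delta/(2n)+4c_0^{2/5}/N\le\sigma/2$. Lemma \ref{lem:hidden} gives
\[
e(u,\kk)^2\ge c\,n\cdot n^{-3}w_N^{2+2\alpha}\asymp N^{-4}\frac{(Nw_N)^{-3}}{(\delta+N^{-1})^2}.
\]

For (b), use one pair of blocks of length $1/(8N)$, with bumps of width $w=N^{-5p/(5p-2)}/32$ and height $c_0w^{-1/p}$. The integral of $m_\delta$ over the pair is at most $\delta/(4N)+4c_0^{2/5}/N\le\sigma/2$, for every $\delta\ge0$. Lemma \ref{lem:hidden} gives $e(u,\kk)\ge cN^{-3/2}w^{1-1/p}\asymp N^{-\gamma_2(p)}$.
\end{proof}

\subsection{Fixed targets}

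The targets just used depend on $N$. We now combine all scales in one function.

\begin{theorem}\label{thm:fixed}
In each of the following cases there is a target $u\in C^\infty(0,1]$, with $u''>0$ on $(0,1]$, such that the stated bound holds for all large $N$ when $\kk$ equidistributes $m_\delta$.
\begin{enumerate}
\item[(a)] For $0<\alpha<5$ and $\delta=0$: $u''\in\Lambda^\alpha$ and $e(u,\kk)\ge cN^{-\gamma_1(\alpha)}(\log N)^{-3}$.
\item[(b)] For $\delta=0$: $u''\in\Lambda^\alpha$ for every $\alpha<5$, and $e(u,\kk)\ge cN^{-2}(\log N)^{3/2}$.
\item[(c)] For $1\le p<8/5$ and all $\delta\ge0$ simultaneously: $u''\in L_p$ and $e(u,\kk)\ge cN^{-\gamma_2(p)}(\log N)^{-3}$.
\end{enumerate}
\end{theorem}

In (a) and (b), equidistribution is worse than a uniform mesh by an unbounded factor. Part (c) applies even if $\delta$ is tuned to both $u$ and $N$.

\begin{proof}
Let $f_0=e^{-1/x^2}$, $A_0=\int_0^1f_0^{2/5}$ and $D_j=[1/(j+1),1/j]$. For each large $j$, place in $D_j$ two adjacent blocks of length $H_j$. Give each a bump of width $w_j$, with height $a_j$ determined by
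\[
a_j^{2/5}w_j=A_02^{-j}/16.
\]
Let $f$ be $f_0$ plus all these bumps. The choices of $H_j$ and $w_j$ below satisfy $w_j\le H_j/4$ and $2H_j\le|D_j|$ for large $j$.

Let $2^{j-1}<N\le2^j$. Estimate \eqref{eq:sigma} still holds, and the integral of $m_\delta$ over the $j$th pair is at most
\[
2\delta H_j+e^{-2j^2/5}+A_02^{-j}/4.
\]
For large $j$ this is less than $\sigma$, provided that $\delta=0$ or $H_j=2^{-j}/8$. Lemma \ref{lem:hidden} then gives
\begin{equation}\label{eq:fixed}
e(u,\kk)\ge cH_j^{3/2}a_jw_j\asymp N^{-5/2}(H_j/w_j)^{3/2}.
\end{equation}
We make the following choices.
\begin{enumerate}
\item[(a)] $H_j=|D_j|/2$ and $w_j=2^{-5j/(5+2\alpha)}$. Then $a_j\asymp w_j^\alpha$.
\item[(b)] $H_j=|D_j|/2$ and $w_j=j^{-3}2^{-j/3}$. Then $a_j\asymp j^{45/2}w_j^5$, so $a_jw_j^{-\alpha}$ is bounded for each $\alpha<5$.
\item[(c)] $H_j=2^{-j}/8$ and $w_j=j^22^{-5pj/(5p-2)}$. Then $a_j^pw_j\asymp j^{2-5p}$, which is summable.
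\end{enumerate}
Thus $f$ has the stated regularity. Since $|D_j|\asymp j^{-2}$ and $j\asymp\log N$, the three bounds follow from \eqref{eq:fixed}.
\end{proof}

\begin{remark}[Nearby knots]
The second level in \cite{AABDK} may also adjust the knots. Fix an integer $R$, and allow each $k_i$ to move anywhere in $[k_{i-R},k_{i+R}]$, with indices truncated to $[0,N]$. Theorem \ref{thm:fixed} remains true, with targets and constants depending on $R$. To see this, divide the interval occupied by the $j$th pair into $2R+2$ blocks, each with a bump, and divide $a_j^{2/5}$ by $R+1$. This interval still lies within two consecutive cells. At most $2R+1$ moved knots can enter its interior, so one block has no interior knot.
\end{remark}

\begin{remark}[The midpoint loss]
The loss $L_E$ of \cite[Section 5.1]{AABDK} replaces the cell integrals of the monitor by midpoint values. In the worst case this raises the threshold from $8/5$ to at least $2$. Take $f(x)=1+N^{1/p}\beta(16Nx-6)$, which is bounded in $L_p$. It equals $1$ at every midpoint of the uniform mesh, so that mesh is a global minimiser of $L_E$. Estimate \eqref{eq:low} on the first cell gives an error of at least $cN^{-5/2+1/p}$.
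\end{remark}

\section{Asymptotically optimal knots}\label{sec:constant}

In this section $u\in C^2[0,1]$ and $A>0$. In view of \eqref{eq:classical}, we call a sequence of meshes \emph{asymptotically optimal} if $N^4e(u,\kk)^2\to A^5/720$. The next lemma is essentially classical \cite{BarrowSmith,McClure} and is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:limit}
Every sequence of meshes with $N\to\infty$ satisfies $\liminf N^4e(u,\kk)^2\ge A^5/720$. If the sequence is asymptotically optimal, then the measures $\mu_N$ giving mass $1/N$ to each of $k_1,\dots,k_N$ converge weakly to $A^{-1}|f|^{2/5}dx$.
\end{lemma}

\subsection{Seven derivatives suffice}

\begin{theorem}\label{thm:seven}
Let $u''\in\Lambda^\alpha$ and $0\le\delta_N\to0$. Suppose that either $\alpha=5$, or $\delta_NN^{3\alpha/(5+2\alpha)}\to\infty$. Then meshes equidistributing $m_{\delta_N}$ are asymptotically optimal. In particular, the monitor $|u''|^{2/5}$ gives asymptotically optimal meshes for every non-affine $u\in C^{6,1}$.
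\end{theorem}

\begin{proof}
After rescaling $u$ and $\delta_N$ we may assume $\|f\|_{\Lambda^\alpha}\le1$. On each cell the monitor has integral $(A+o(1))/N$, and this lies between $A/N$ and $2/N$ for large $N$. We use the spline
\[
y=\Pi u+g,\qquad g=-\frac{A^2}{12N^2}\,\Pi\big(\operatorname{sign}(f)|f|^{1/5}\big).
\]
Fix $\eta>0$. Call a cell \emph{curved} if $\max_I|f|\ge\eta$, and \emph{flat} otherwise.

\emph{Curved cells.} By uniform continuity there is $r_\eta>0$ such that a curved cell $I=[a,b]$ contains an interval of length $\min(h,r_\eta)$ on which $|f|\ge\eta/2$. Hence $h\le C_\eta/N$ for large $N$. Write $f_I=f(a)$. Uniformly over curved cells, $f=f_I(1+o(1))$ on $I$ and $h|f_I|^{2/5}=(A+o(1))/N$. It follows that $g=-f_Ih^2/12+o(N^{-2})$ on $I$, and
\[
u-y=f_I\Big(\frac{(x-a)(x-b)}2+\frac{h^2}{12}\Big)+o(N^{-2}).
\]
Therefore $\|u-y\|_I^2=f_I^2h^5/720+o(N^{-5})$. The curved cells contribute at most $(A^5/720+o(1))N^{-4}$ in total.

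\emph{Flat cells.} There are at most $(\eta^{2/5}+\delta_N)N/A$ of these, and $g^2\le\eta^{2/5}N^{-4}$ on them. By \eqref{eq:up} and Lemma \ref{lem:mass}, each cell with $h\le w_N$ has $\|u-\Pi u\|_I^2\le CN^{-5}$.

For the longer cells, let $d_N$ be the largest distance from a point of $\operatorname{supp}f$ to the nearest knot. The first inequality in \eqref{eq:up} and Lemma \ref{lem:mass} give
\begin{equation}\label{eq:long}
\sum_{h>w_N}\|u-\Pi u\|_I^2\le Cd_N^2N^{-5}w_N^{-3}.
\end{equation}
For each $r>0$, the continuous function $t\mapsto\int_{[0,1]\cap(t-r,t+r)}|f|^{2/5}$ has a positive minimum on $\operatorname{supp}f$. For large $N$ every such interval contains a knot, and so $d_N\to0$.

If $\alpha=5$, then $w_N^{-3}=N$, and \eqref{eq:long} is $o(N^{-4})$. In the other case we use $d_N\le2/(N\delta_N)$. This bounds \eqref{eq:long} by $CN^{-4}\delta_N^{-2}(Nw_N)^{-3}$, which is again $o(N^{-4})$.

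Altogether, $\limsup N^4e(u,\kk)^2\le A^5/720+C\eta^{2/5}$. We let $\eta\to0$ and apply Lemma \ref{lem:limit}.
\end{proof}

\subsection{Other monitor functions}

Below the threshold, a different monitor does not recover the optimal constant. This holds even for nonlocal monitors designed with full knowledge of $u$.

\begin{theorem}\label{thm:nomap}
Let $u$ be the target of Theorem \ref{thm:fixed}(b), which lies in $C^s$ for all $s<7$. Then every mesh map $X$ satisfies
\[
\liminf_{N\to\infty}\frac{e(u,X_N)}{E_N(u)}>1.
\]
\end{theorem}

\begin{proof}
Otherwise a subsequence of $X_N$ is asymptotically optimal. As $X$ is monotone, the measures $\mu_N$ converge weakly to $\mu_X$. Lemma \ref{lem:limit} then gives $\mu_X=A^{-1}f^{2/5}dx$. The distribution function $F$ of this measure is continuous, so
\[
F(X(\xi))=|\{X<X(\xi)\}|\le\xi\le|\{X\le X(\xi)\}|=F(X(\xi)).
\]
Thus $X_N$ equidistributes $m_0$. Theorem \ref{thm:fixed}(b) gives $N^2e(u,X_N)\to\infty$, a contradiction.
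\end{proof}

The gap in this theorem depends on $X$. For fixed $\delta>0$, the formula of \cite{BarrowSmith} for $C^1$ mesh maps gives $720N^4e^2\to(\int m_\delta)^4\int f^2m_\delta^{-4}$. The limiting ratio $e/E_N$ therefore tends to $1$ as $\delta\downarrow0$, although it is infinite at $\delta=0$.

This suggests letting the monitor change with $N$. By Theorem \ref{thm:seven}, the schedule $\delta_N=1/\log N$ is asymptotically optimal whenever $u''$ is H\"older continuous. We now show that no rule of this kind works on all of $C^2$.

\begin{theorem}\label{thm:rule}
Let $M_N\colon[0,\infty)\to[0,\infty)$ be non-decreasing functions with $\int_0^1M_N>0$. For each target, place the knots by equidistributing $M_N(|u''|)$. If this rule is asymptotically optimal for $x^3/6$, then there is a convex $u\in C^2[0,1]$ for which $\limsup N^2e(u,\kk)=\infty$.
\end{theorem}

\begin{proof}
Normalise so that $\int_0^1M_N=5/7$. For the cubic, the distribution function of $\mu_N$ differs from $\frac75\int_0^xM_N$ by at most $1/N$. By Lemma \ref{lem:limit}, $\int_0^xM_N\to\frac57x^{7/5}$ on $[0,1]$. Comparing $M_N(x)$ with its averages on either side of $x$ gives $M_N(x)\to x^{2/5}$ on $(0,1)$. As the $M_N$ are monotone and non-negative, the convergence is uniform on $[0,1/2]$.

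Let $f_0$ be a bump of height $1/2$ in $[1/2,1]$, and put $A_0=\int f_0^{2/5}$. Consider all $j\ge2$ with $j^{-3}\le A_0/2$. Choose increasing integers $N_j$, and put $w_j=A_0/(16N_j)$ and $H_j=j^3w_j$. We take $N_j$ so large that
\[
\sup_{0\le t\le1/2}|M_{N_j}(t)-t^{2/5}|\le j^{-3}\qquad\text{and}\qquad2H_j\le|D_j|.
\]
Place in $D_j=[1/(j+1),1/j]$ at least $|D_j|/(4H_j)$ non-overlapping pairs of blocks of length $H_j$. Give each block a bump of height $1/j$ and width $w_j$. Let $f$ be $f_0$ plus all these bumps. It is continuous, and $0\le f\le1/2$.

For $N=N_j$, the monitor has integral at least $A_0/(2N_j)=8w_j$ on every cell. On each pair in $D_j$ its integral is at most $2H_jj^{-3}+4w_j=6w_j$. Lemma \ref{lem:hidden} gives
\[
e(u,\kk)^2\ge c\,\frac{|D_j|}{H_j}\,H_j^3\Big(\frac{w_j}j\Big)^2\ge c\,j^2N_j^{-4}.\qedhere
\]
\end{proof}

\section{Singular targets}\label{sec:singular}

\subsection{When the predicted bound holds for every $N$}

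We use the standard local estimate for quasi-interpolation \cite[Chapter 5, Section 4]{DL}. Given a mesh with distinct knots, $r\ge2$ and $1\le q\le\infty$, there is a $C^{r-2}$ spline $y$ of degree less than $r$ such that, on each cell $I$,
\begin{equation}\label{eq:quasi}
\|u-y\|_{L_q(I)}\le C_r\min_{\deg P<r}\|u-P\|_{L_q(\tilde I)}.
\end{equation}
Here $\tilde I$ consists of $I$ and up to $r-1$ cells on either side. The constant does not depend on the mesh.

Hidden bumps are excluded by the weak reverse H\"older inequality
\begin{equation}\label{eq:RH}
\frac1{|J|}\int_{\frac12J}|f|\le K\Big(\frac1{|J|}\int_J|f|^{2/5}\Big)^{5/2}\qquad\text{for all closed intervals }J\subset(0,1).
\end{equation}
It holds with an absolute constant in the classical case of monotone $|f|$, because then $|f|\ge\sup_{\frac12J}|f|$ on one quarter of $J$.

\begin{theorem}\label{thm:RH}
Let $u\in C[0,1]$, with $f$ locally integrable in $(0,1)$ and $0<A<\infty$. If \eqref{eq:RH} holds, then every mesh equidistributing $|f|^{2/5}$ satisfies
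\[
e(u,\kk)\le CKA^{5/2}N^{-2},
\]
with an absolute constant $C$. The same holds on every subinterval, with $A$ taken over that subinterval. Conversely, if $u$ is convex and the best FKS satisfies such a bound, with one constant for all subintervals and all $N$, then \eqref{eq:RH} holds.
\end{theorem}

\begin{proof}
Let $I$ be any interval, of length $h$, and let $\ell$ be the tangent to $u$ at its midpoint. Taylor's formula and Minkowski's inequality give
\[
\|u-\ell\|_I\le\int_I\dist(t,\partial I)^{3/2}|f(t)|\,dt.
\]
For each endpoint of $I$ and each $j\ge1$, let $V$ be the set of points of $I$ at distance between $2^{-j-1}h$ and $2^{-j}h$ from that endpoint. These intervals cover the interior of $I$. Their concentric doubles $2V$ lie in that interior and have bounded overlap. By \eqref{eq:RH},
\[
\|u-\ell\|_I\le C\sum_V|V|^{3/2}\int_V|f|\le CK\sum_V\Big(\int_{2V}|f|^{2/5}\Big)^{5/2}\le CK\Big(\int_I|f|^{2/5}\Big)^{5/2}.
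\]
Applying this on each $\tilde I$ in \eqref{eq:quasi} gives $e(u,\kk)^2\le CK^2N(3A/N)^5$. Condition \eqref{eq:RH} is inherited by subintervals. The converse follows from the case $N=1$ and \eqref{eq:low}.
\end{proof}

\subsection{The cost of one monitor for all $N$}

Let $\lambda\ge1$ be a non-decreasing function on the positive integers. We say that a mesh map $X$ has \emph{overhead} $\lambda$ for $u$ if there is a constant $C$ such that
\[
e(u,X_N)\le CE_n(u)\qquad\text{whenever }N\ge Cn\lambda(n).
\]

\begin{theorem}\label{thm:log}
\emph{(a)} If $\sum_{j\ge0}1/\lambda(2^j)<\infty$, then every $u\in C[0,1]$ has a mesh map with overhead $\lambda$. Unless $u$ is piecewise linear, the map can be generated by a positive monitor.

\emph{(b)} Let $u_1(x)=x\sin(1/x)$. There is also a target $u_2\in C^1[0,1]\cap C^\infty(0,1]$, with $\int|u_2''|^p<\infty$ for all $0<p<1$, such that the following holds. We have $E_N\asymp N^{-\gamma}$, with $\gamma=3/2$ for $u_1$ and $\gamma=2$ for $u_2$. If $\sum_j1/\lambda(2^j)=\infty$, then no mesh map has overhead $\lambda$ for either target. In particular, for both targets and every mesh map,
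\[
\limsup_{N\to\infty}\Big(\frac N{\log N}\Big)^\gamma e(u,X_N)=\infty.
\]
\end{theorem}

For $u_2$, the integral $A$ is finite and free knots attain the order $N^{-2}$, yet no monitor independent of $N$ attains this order. The proof of \eqref{eq:W21} shows that this cannot happen when $u''\in L_1$.

\begin{proof}
(a) If $u$ is piecewise linear, let $X$ take each breakpoint of $u$ as its value on some interval of positive length. Then $e(u,X_N)=0$ for all large $N$, as required.

Otherwise $E_n(u)>0$ for all $n$, by compactness of the set of meshes. We use the standard device of mixing dyadic scales. For each $j\ge0$, choose a mesh with $2^{j+1}$ cells, distinct knots, and error less than $2E_{2^{j+1}}(u)$. By continuity, its interior knots have disjoint neighbourhoods such that this bound persists when each knot moves within its neighbourhood. Let $m^{(j)}\ge0$ be supported on these neighbourhoods, with integral $1/(2^{j+1}\lambda(2^j))$ on each.

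The monitor $m=1+\sum_jm^{(j)}$ has a finite integral $T$. Let $2^j\le n<2^{j+1}$ and $N>2Tn\lambda(n)$. Each neighbourhood of level $j$ has monitor integral greater than $T/N$, so it contains a knot. Additional knots only enlarge the spline space, and so the error is at most $2E_n(u)$.

(b) We first show that both targets have two properties. One is that $E_n\le Cn^{-\gamma}$. The other is that there are non-overlapping intervals $J_2,J_3,\dots$, ordered from right to left, with
\begin{equation}\label{eq:teeth}
\min_{\ell\text{ linear}}\|u-\ell\|_{J_i}^2\ge c\,i^{-2\gamma-1}.
\end{equation}

\emph{The target $u_1$.} Here $f=-x^{-3}\sin(1/x)$. Let $J_i=[1/((i+1)\pi),1/(i\pi)]$. Then $|f|\le Ci^3$ on $J_i$, and $|f|\ge ci^3$ on a subinterval of length $\asymp i^{-2}$. Hence \eqref{eq:low} gives \eqref{eq:teeth}.

For the upper bound, divide $J_i$ into $\lceil(n/i)^{4/5}\rceil$ equal cells for $1\le i\le n$. Divide $[1/\pi,1]$ into $n$ equal cells, and let the remaining interval at $0$ be one cell. This uses $O(n)$ cells. By \eqref{eq:up} and $|u_1(x)|\le x$, the squared interpolation error is at most
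\[
C\sum_{i\le n}i^{-4}(i/n)^{16/5}+Cn^{-4}+Cn^{-3}\le Cn^{-3}.
\]

\emph{The target $u_2$.} Let $z$ be the zigzag with $z(0)=0$ and values $(-1)^ii^{-7/4}$ at the points $x_i=i^{-1/2}$, $i\ge1$. Its slopes alternate in sign and have size $\asymp i^{-1/4}$. For $i\ge2$, let $J_i$ have centre $x_i$ and length $x_i-x_{i+1}\asymp i^{-3/2}$. Define $u_2$ by replacing the point mass of $z''$ at $x_i$ by a signed bump in $J_i$, of width $10^{-i}$ and with the same integral.

The bumps are even, so we may take $u_2=z$ outside their supports. The slopes tend to zero, so $u_2\in C^1[0,1]$. Also $\int|f|^p\le C\sum_i10^{-i(1-p)}<\infty$ for $p<1$. Estimate \eqref{eq:low} gives \eqref{eq:teeth}.

For the upper bound, divide the interval $|x-x_i|\le10^{-i}$ into $\lceil n/i^2\rceil$ equal cells for $2\le i\le n$. Let each remaining interval be one cell. This uses $O(n)$ cells. Interpolation is exact on the remaining intervals, except for the one at $0$, which has length at most $n^{-1/2}$ and on which $|u_2|\le Cn^{-7/4}$. The squared error is at most
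\[
C\sum_i10^{-3i}i^8n^{-4}+Cn^{-1/2}n^{-7/2}\le Cn^{-4}.
\]

\emph{The lower bound.} Let $B_j$ be the interior of the convex hull of the $J_i$ with $2^j\le i<2^{j+1}$. The intervals $B_j$ are disjoint. If a mesh has at most $2^{j-1}$ knots in $B_j$, then at least half of these $J_i$ have no interior knot. In that case \eqref{eq:teeth} gives $e\ge c2^{-j\gamma}$. This proves $E_n\asymp n^{-\gamma}$.

Suppose that $X$ has overhead $\lambda$. Take $n=2^{j+j_0}$ and $N=\lceil Cn\lambda(n)\rceil$, so that $e(u,X_N)\le C'2^{-(j+j_0)\gamma}$. For a large enough fixed $j_0$, the mesh $X_N$ must then have more than $2^{j-1}$ knots in $B_j$. By \eqref{eq:count},
\[
\mu_X(B_j)\ge c/\lambda(2^{j+j_0})\qquad\text{for }j\ge2.
\]
Since $\sum_j\mu_X(B_j)\le1$, the series $\sum_j1/\lambda(2^j)$ converges. Finally, a bound $e(u,X_N)=O((\log N/N)^\gamma)$ would give overhead $1+\log n$, for which the series diverges.
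\end{proof}

\section{Generalisations}\label{sec:general}

\subsection{Powers of ReLU and other norms}

Let $r\ge2$. Shallow networks with activation $(x)_+^{r-1}$, together with polynomials of degree less than $r$, give the $C^{r-2}$ splines of degree less than $r$. For approximation in $L_q$, $1\le q\le\infty$, we put $f=u^{(r)}$ and equidistribute
\[
\delta+|f|^\tau,\qquad\tau=(r+1/q)^{-1}.
\]
Let $W_N^{r,q}(\mathcal F,\delta)$ be the resulting worst-case error of best $L_q$ approximation over $\|f\|_{\mathcal F}\le1$.

\begin{theorem}\label{thm:general}
Let $\alpha>0$, $1\le p<\infty$ and $\theta=(p-1)/(p-\tau)$. Fix $0<\delta\le1$, and allow the constants to depend on $\delta$. Then
\[
W_N^{r,q}(\Lambda^\alpha,0)\asymp N^{-\min\left(r,\frac{1+\alpha}{1+\tau\alpha}\right)},\qquad
W_N^{r,q}(L_p,\delta)\asymp N^{-\min\left(r,\,r-1+\frac1q+\theta\right)}.
\]
For $q<\infty$, the order $N^{-r}$ is attained in the two cases if and only if, respectively,
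\[
\alpha\ge(r-1)(rq+1)\qquad\text{and}\qquad p\ge q-\tau(q-1).
\]
\end{theorem}

For example, unregularised equidistribution for cubic splines in $L_2$ has its threshold at $31$ derivatives of the target.

\begin{proof}
Let $h=|\tilde I|$. By \eqref{eq:quasi} and Taylor's formula, the error on $I$ is at most $Ch^{1/\tau-1}\int_{\tilde I}|f|$. The intervals $\tilde I$ have bounded overlap, and $\int_{\tilde I}|f|^\tau\le C/N$.

For $\Lambda^\alpha$, put $w_N=N^{-1/(1+\tau\alpha)}$. The proof of Lemma \ref{lem:mass}, with $\tau$ in place of $2/5$, gives $\max_{\tilde I}|f|^\tau\le C/(N\min(h,w_N))$. The error on $I$ is therefore at most $CN^{-1/\tau}\max(1,h/w_N)^{1/\tau-1}$. The $\ell_q$ norm of these errors is at most
\[
CN^{-r}+CN^{-1/\tau}w_N^{1-1/\tau}=CN^{-r}+Cw_N^{1+\alpha}.
\]

For $L_p$ we have $h\le C/N$. By H\"older's inequality, the error on $I$ is at most
\[
CN^{-(r-1+1/q+\theta)}\Big(\int_{\tilde I}|f|^p\Big)^{1-\theta}.
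\]
The last factors are bounded in $\ell_q$ when $q(1-\theta)\ge1$. For $q=\infty$ this always holds. For $q<\infty$ it means $p\le q-\tau(q-1)$, and larger $p$ follow by inclusion.

For the lower bounds, the target $x^r/r!$ has error $c|I|^{r+1/q}$ or more on each cell, which gives $cN^{-r}$. Next consider a block with centre $z$ and length $H$ that has a bump and no interior knot. Integrating the error against the $r$th derivative of $(1-4(x-z)^2/H^2)^r$ shows that its $L_q$ norm is at least $cH^{r-1+1/q}aw$. As in Theorem \ref{thm:worst}, we add one pair of blocks in $[0,1/2]$ to a fixed bump $f_0$, taking
\[
(H,w,a)=\Big(\frac14,\ \frac{w_N}{16},\ c_0w^\alpha\Big)\qquad\text{or}\qquad(H,w,a)=\Big(\frac1{8N},\ \frac{N^{-p/(p-\tau)}}{32},\ c_0w^{-1/p}\Big).
\]
In both cases $a^\tau w\le c_0^\tau/N$. For small $c_0$ the pair contains no whole cell, and the stated bounds follow.
\end{proof}

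\subsection{The maximum norm}

For $q=\infty$, even infinite smoothness does not suffice without regularisation. Use the construction of Theorem \ref{thm:fixed} with
\[
H_j=|D_j|/2,\qquad w_j=j^{-3},\qquad a_j^{1/r}w_j=c_02^{-j},
\]
where $c_0$ is small. The heights decay exponentially and the widths only algebraically, so $f\in C^\infty[0,1]$. For large $j$ and $2^{j-1}<N\le2^j$, the $j$th pair contains no whole cell. The maximum error is then at least
\[
cH_j^{r-1}a_jw_j\asymp N^{-r}(\log N)^{r-1}.
\]
In particular, equidistributing $|u''|^{1/2}$ fails to give a maximum error of order $N^{-2}$ for some strictly convex $C^\infty$ target.

\section{Conclusions}\label{sec:concl}

Our results support the experiments in \cite{AABDK}. Four of their five targets are analytic and are covered by Theorem \ref{thm:seven}, and $x^{2/3}$ is covered by Theorem \ref{thm:RH}. Finiteness of $\int|u''|^{2/5}$ alone does not guarantee this success. With frozen knots, the unregularised monitor needs seven derivatives in the worst case, and the regularised monitor needs $u''\in L_{8/5}$.

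Some of the loss can be avoided. The schedule $\delta_N=1/\log N$ attains the optimal constant whenever $u''$ is H\"older continuous, and a monitor of linear growth attains the optimal order on $W^{2,1}$. Theorems \ref{thm:nomap}, \ref{thm:rule} and \ref{thm:log} show the limits of such changes. It remains open whether unrestricted gradient-based training of the knots, started from the equidistributed mesh, recovers the optimal order on the targets constructed here.

\appendix

\section{The limiting distribution of optimal knots}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Take any subsequence along which $\mu_N$ converges weakly to a probability measure $\mu$. Let $\rho$ be the density of the absolutely continuous part of $\mu$.

The knots cut a closed interval $J$ into at most $N\mu_N(J)+1$ pieces, and $\limsup\mu_N(J)\le\mu(J)$. We apply \eqref{eq:low} on each piece and use the convexity of $h\mapsto h^5$. This gives
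\[
\liminf\,720N^4e(u,\kk)^2\ge\sum_J|J|\,\min_Jf^2\,\Big(\frac{|J|}{\mu(J)}\Big)^4,
\]
where $J$ runs over the closed dyadic intervals of one generation on which $f$ has no zero, and $1/0=\infty$.

As the generation increases, $\mu(J)/|J|\to\rho(x)$ for almost every $x$, where $J$ is the interval containing $x$. By Fatou's lemma, the left-hand side is at least $\int_{\{f\ne0\}}f^2\rho^{-4}$. If this integral is finite, H\"older's inequality gives
\[
A\le\Big(\int_{\{f\ne0\}}f^2\rho^{-4}\Big)^{1/5}\Big(\int_{\{f\ne0\}}\rho\Big)^{4/5}.
\]
The integral is therefore at least $A^5$. Equality forces $\rho=|f|^{2/5}/A$, which leaves no mass for a singular part of $\mu$. Both assertions now follow from the weak compactness of the probability measures on $[0,1]$.
\end{proof}

\end{document}
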